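# Stepsize Thresholds of the Nonconvex Proximal Incremental Aggregated Gradient Method under Every Refresh Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the admissible stepsizes of the proximal incremental aggregated gradient (PIAG) method depend on the order in which the stored gradients are refreshed and on the negative curvature of the components. To each order we attach a number $\lambda$, the essential norm of an explicit matrix built from the upper curvature bounds. Under an error bound condition, PIAG converges R-linearly for every stepsize below $2/\lambda$, however large the negative curvature is. For every order, no larger bound has this property. If the negative curvature bounds equal the upper ones, the threshold lies between $2/\lambda$ and $4/\lambda$. For the cyclic order on $N$ components with equal constants, the threshold is exactly $\frac2N(\frac1L+\frac1l)$ once the negative curvature $l$ is at least about three times the upper curvature $L$. For $l=L$ and large $N$, we determine it within 6%.

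## 1 Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^p}F(x):=\sum_{i=1}^Nf_i(x)+h(x),\tag{1}$$

where $h$ is convex and each $f_i$ is the difference of an $L_i$-smooth convex function and an $l_i$-smooth convex function. Put $L=\sum L_i$ and $l=\sum l_i$. When $N$ is large, the PIAG method replaces the full gradient in forward-backward splitting (FBS) by a sum of stored gradients:

$$g_k=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad x_{k+1}=\arg\min_x\Big\{h(x)+\langle g_k,x-x_k\rangle+\frac1{2\alpha}\|x-x_k\|^2\Big\}.\tag{2}$$

Here $\alpha>0$ is the stepsize and $0\le\tau_k^i\le\tau$. In the incremental implementation, each iteration re-evaluates some of the stored gradients at the current point and keeps the others. We call the sequence of these choices a *refresh order*.

The method with $h=0$ and the cyclic order is due to Blatt, Hero and Gauchman [2]. For convex problems, explicit linear rates were obtained in [5, 17] and sharpened in [3]. A recent analysis that covers deterministic and random orders together is [20]. The deterministic guarantees in these works depend on the order only through the maximal delay $\tau$.

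For nonconvex problems, Tseng and Yun [16] and Sun et al. [14] proved that accumulation points are stationary when

$$\alpha<\frac{2}{(2\tau+1)\sum_i\max(L_i,l_i)}.\tag{3}$$

This is the widest range of constant stepsizes that we know of in the literature; see also the comparison in [19]. Peng, Zhang and Zhang [12] kept $L$ and $l$ apart, as Wen, Chen and Pong [18] had done for FBS with extrapolation. They proved square summability of the steps for

$$\alpha<\frac{2}{(\tau+1)\big(L+\tau(L+l)\big)},\tag{4}$$

and R-linear convergence below a smaller threshold under the error bound condition of Luo and Tseng [9]. The constant $l$ is absent from (4) when $\tau=0$ and enters as soon as there is a delay. We ask whether this effect is real: *for a given refresh order, what is the threshold, and how does it depend on the concave parts?*

**Main contribution.** Let $K_{jk}$ be the sum of the $L_i$ over the components that use the same stored gradient at iterations $j$ and $k$. Let $\lambda$ be the essential norm of $K$, and let $\kappa=\min_i l_i/L_i$. We prove that the threshold $\alpha^*$ of every refresh order satisfies

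$$\frac2\lambda\le\alpha^*\le\frac2\lambda\Big(1+\frac1\kappa\Big).\tag{5}$$

Below the left end, PIAG converges R-linearly (Theorem 1). Above the right end, there is a one-dimensional problem on which $F(x_k)\to+\infty$ (Theorem 2). Thus $2/\lambda$ is, order by order, the exact bound that does not involve the $l_i$. In particular, (3) improves to $\alpha<2/((\tau+1)L)$, which is sharp for the worst order.

Both ends of (5) are attained. The right end is attained by the cyclic order with equal constants when $\kappa\ge(3N+2)/(N-2)$, so the threshold of this order does depend on $l$. When $l=L$, its threshold lies between $(3.2-o(1))/(NL)$ and $3.37/(NL)$, whereas (3) gives about $1/(NL)$ (Theorem 3). Finally, if gradients reach the table even one iteration late, no bound independent of $l$ exists (Proposition 1).

Section 2 fixes the setting, Section 3 contains the proofs, and Section 4 lists what remains open.

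## 2 Notations & Assumptions

We write $f=\sum f_i$ and $\operatorname{Prox}_h(y)=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$. The set of stationary points is $\mathcal X=\{x:0\in\nabla f(x)+\partial h(x)\}$. It is the zero set of the continuous map

$$r(x)=x-\operatorname{Prox}_{h/L}\big(x-\nabla f(x)/L\big).$$

A function is $M$-smooth if its gradient is $M$-Lipschitz. A sequence converges R-linearly if its distance to the limit is $O(\varrho^k)$ for some $\varrho<1$. We take $x_0\in\operatorname{dom}h$ and put

$$d_k=x_{k+1}-x_k,\qquad\Delta_k=\sum_{j=k-\tau-1}^{k-1}\|d_j\|^2,$$

with $d_k=0$ for $k<0$. Intervals of indices consist of integers. The assumptions are as follows.

- **A0.** $F$ is bounded below.
- **A1.** $f_i=f_i^{(1)}-f_i^{(2)}$, where $f_i^{(1)}$ is convex and $L_i$-smooth, $f_i^{(2)}$ is convex and $l_i$-smooth, $L_i>0$ and $l_i\ge0$.
- **A2.** $h$ is proper, closed and convex.
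- **A3.** (Refresh order) $\tau_0^i=0$, and for $k\ge1$ we have $\tau_k^i\in\{0,\tau_{k-1}^i+1\}$ and $\tau_k^i\le\tau$.
- **A4.** (Proximal error bound) For each $\zeta\ge\inf F$ there are $\epsilon,c_0>0$ such that $F(x)\le\zeta$ and $\|r(x)\|<\epsilon$ imply $\operatorname{dist}(x,\mathcal X)\le c_0\|r(x)\|$.
- **A5.** For each $\zeta$ there is $\delta>0$ such that $\|x-y\|\ge\delta$ for all $x,y\in\mathcal X$ with $F(x)<F(y)\le\zeta$.

There are three main differences from [12]. We do not require $l_i\le L_i$. We require the separation in A5 only on each sublevel set, and our counterexamples satisfy it in this form. Finally, A3 excludes gradients that are already outdated when they enter the table.

Assumption A1 holds if and only if $f_i+\frac{l_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-f_i$ are convex. Indeed, both functions are then $(L_i+l_i)$-smooth, and multiplying them by $L_i/(L_i+l_i)$ and $l_i/(L_i+l_i)$ gives $f_i^{(1)}$ and $f_i^{(2)}$. Hence

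$$-\frac{l_i}2\|y-x\|^2\le R_i(y,x):=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac{L_i}2\|y-x\|^2,\tag{6}$$

and for $\xi\in\partial h(x)$,

$$F(y)\ge F(x)+\langle\nabla f(x)+\xi,y-x\rangle-\frac l2\|y-x\|^2.\tag{7}$$

Fix the delays and the constants $L_i,l_i$. A stepsize is *safe* if $\{x_k\}$ converges for every $p$, every $x_0$ and every problem satisfying A0–A2, A4 and A5. The *threshold* $\alpha^*$ is the infimum of the stepsizes that are not safe.

Under A3, the times $k$ with $\tau_k^i=0$ cut the nonnegative integers into intervals $[a,b)$ of length at most $\tau+1$. We call them the *blocks* of component $i$. Throughout such a block the stored gradient is $\nabla f_i(x_a)$. Let $\mathcal B_i$ be the set of these blocks, $B_i(k)$ the block containing $k$, and $B^+$ the successor of $B$ in $\mathcal B_i$. Blocks of different components are regarded as distinct. Define

$$K_{jk}=\sum_{i:\,B_i(j)=B_i(k)}L_i,\qquad\text{so that}\qquad\langle u,Ku\rangle=\sum_{i=1}^NL_i\sum_{B\in\mathcal B_i}\Big(\sum_{k\in B}u_k\Big)^2.\tag{8}$$

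Let $\lambda_m$ be the supremum of $\langle u,Ku\rangle$ over finitely supported real sequences $(u_k)_{k\ge0}$ with $\sum u_k^2=1$ and $u_k=0$ for $k<m$. Then $\lambda_m$ is nonincreasing and lies in $[L,(\tau+1)L]$. We set

$$\lambda=\lim_{m\to\infty}\lambda_m,\qquad\kappa=\min_i\,l_i/L_i.$$

## 3 Convergence Analysis

We begin with a descent inequality. The upper bound in (6) is used once per block, rather than once per iteration. Keeping a quadratic majorant until its component is refreshed is an idea from the analysis of MISO/Finito [7, 10], a different method that minimizes the sum of these majorants.

**Lemma 1.** *Assume A1–A3 and let $0\le m<n$. Let $S_{m,n}$ be the sum of $R_i(x_{\min(b,n)},x_a)$ over all $i$ and all blocks $[a,b)\in\mathcal B_i$ that meet $[m,n)$. Then*

*(i)* $\displaystyle F(x_n)\le F(x_m)-\frac1\alpha\sum_{k=m}^{n-1}\|d_k\|^2+S_{m,n}+\frac{l\tau}2\Delta_m$;

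*(ii)* $\displaystyle S_{m,n}\le\frac{\lambda_{m-\tau}}2\Big(\Delta_m+\sum_{k=m}^{n-1}\|d_k\|^2\Big)$.

*Proof.* The optimality condition of (2) is

$$\xi_{k+1}:=-g_k-d_k/\alpha\in\partial h(x_{k+1}).\tag{9}$$

Therefore

$$h(x_{k+1})-h(x_k)\le-\langle g_k,d_k\rangle-\|d_k\|^2/\alpha.\tag{10}$$

Let $[a,b)\in\mathcal B_i$ meet $[m,n)$ in $[a',b')$. Then

$$f_i(x_{b'})-f_i(x_{a'})=\sum_{k=a'}^{b'-1}\langle\nabla f_i(x_a),d_k\rangle+R_i(x_{b'},x_a)-R_i(x_{a'},x_a).$$

The last term vanishes unless $a<m=a'$, in which case $-R_i(x_m,x_a)\le\frac{l_i\tau}2\Delta_m$. Sum over these blocks and over $i$, and add (10) for $m\le k<n$. The inner products cancel and (i) follows.

For (ii), let $u_k=d_k$ for $m-\tau\le k<n$, and $u_k=0$ otherwise. Each block $B=[a,b)$ in the sum has $a\ge m-\tau$, so $x_{\min(b,n)}-x_a=\sum_{k\in B}u_k$. Apply (6), and then (8) to each coordinate of $u$. ∎

The objective need not decrease at each iteration. The next lemma adapts the argument of Luo and Tseng [9] to this situation and places no further restriction on $\alpha$.

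**Lemma 2.** *Assume A0–A5. Suppose there are $c,C>0$ and $m_0$ such that*

$$F(x_n)+c\sum_{k=m}^{n-1}\|d_k\|^2\le F(x_m)+C\Delta_m\qquad(m_0\le m<n).\tag{11}$$

*Then $\{x_k\}$ converges R-linearly to some $\tilde x\in\mathcal X$, and $\{F(x_k)\}$ converges R-linearly to $F(\tilde x)$.*

*Proof.* By A0 and (11), $T_m:=\sum_{k\ge m}\|d_k\|^2$ is finite, so $\Delta_m\to0$. Taking the upper limit in $n$ and then the lower limit in $m$ in (11), we see that $F(x_k)$ has a finite limit $F_\infty$.

Put $v_k=\nabla f(x_k)+\xi_k=\nabla f(x_k)-g_{k-1}-d_{k-1}/\alpha$. The gradients are Lipschitz and the delays are bounded, so $\|v_k\|^2=O(\Delta_k)$. Since $x_k=\operatorname{Prox}_{h/L}(x_k+\xi_k/L)$, nonexpansiveness of the proximal operator gives $\|r(x_k)\|\le\|v_k\|/L$. By A4, for large $k$ there is $\bar x_k\in\mathcal X$ with $\|x_k-\bar x_k\|^2=O(\Delta_k)$. Applying (7) at $x_k$ and at $\bar x_k$, we obtain

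$$|F(x_k)-F(\bar x_k)|\le C'\Delta_k\tag{12}$$

for some constant $C'$. Thus $F(\bar x_k)\to F_\infty$. Also $\|\bar x_{k+1}-\bar x_k\|\to0$, so A5 gives $F(\bar x_k)=F_\infty$ for large $k$.

Letting $n\to\infty$ in (11) and using (12), we find for large $m$ that

$$cT_m\le(C+C')\Delta_m=(C+C')(T_{m-\tau-1}-T_m).$$

Hence $T_m$ decays geometrically. So $x_k$ converges R-linearly, and its limit $\tilde x=\lim\bar x_k$ lies in $\mathcal X$. By (12), $F(x_k)\to F_\infty$ R-linearly. Applying (7) at $\bar x_k$ and at $\tilde x$ gives $F(\tilde x)=F_\infty$. ∎

**Theorem 1.** *Assume A0–A5 and $0<\alpha<2/\lambda$. Whatever the values of the $l_i$,*

*(i) $\{x_k\}$ converges R-linearly to a stationary point $\tilde x$;*

*(ii) $\{F(x_k)\}$ converges R-linearly to $F(\tilde x)$.*

*Proof.* Choose $m_0$ such that $c:=1/\alpha-\lambda_{m_0-\tau}/2>0$. Lemma 1 gives (11) with $C=(\lambda_0+l\tau)/2$, and Lemma 2 applies. ∎

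We turn to the converse. The following standard polyhedral argument verifies the assumptions in all our counterexamples.

**Lemma 3.** *Assume A1. Let $h$ be the indicator function of a nonempty polyhedron, possibly $\mathbb R^p$, and let $F$ have bounded sublevel sets. Suppose every bounded set is covered by finitely many polytopes on which $\nabla f$ is affine. Then A0, A4 and A5 hold.*

*Proof.* A0 follows from compactness. The projection onto a polyhedron is piecewise affine, so $\{F\le\zeta\}$ is covered by finitely many polytopes $P$ on which $r$ is affine. If $P\cap\mathcal X=\emptyset$, then $\|r\|$ is bounded away from zero on $P$. Otherwise Hoffman's bound for linear systems [6] gives $\operatorname{dist}(x,P\cap\mathcal X)\le c_P\|r(x)\|$ on $P$. This proves A4.

By (7), $|F(x)-F(y)|\le\frac l2\|x-y\|^2$ for $x,y\in\mathcal X$. Subdividing segments shows that $F$ is constant on each compact convex set $P\cap\mathcal X$. Two such sets with different values are disjoint, hence at positive distance. This proves A5. ∎

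The divergent trajectory will move to the right along the real line, with stored gradient $-L_is_B$ during the block $B\in\mathcal B_i$. We would like to read the numbers $s_B$ off nonnegative eigenvectors of sections of $K$. However, the bound on the negative curvature limits how fast $s_B$ can grow from one block to the next. A fixed point argument meets both requirements.

**Lemma 4.** *Assume A3, $\kappa>0$ and $0<\theta<\alpha\lambda$. There are numbers $s_B\in[0,\tau+1]$, and a division of the blocks into active and passive ones, such that the quantities*

$$d_k=\alpha\sum_{i=1}^NL_is_{B_i(k)},\qquad D_B=\sum_{k\in B}d_k\tag{13}$$

*have the following properties:*

*(i) $s_{B^+}\le s_B+\kappa D_B$ for every block, with equality if $B$ is passive;*

*(ii) $D_B\ge\theta s_B$ if $B$ is active;*

*(iii) every component has infinitely many active blocks with $s_B\ge1$.*

*Proof.* Since $\lambda_m>\theta/\alpha$ for all $m$, there are infinitely many disjoint finite intervals on which the principal submatrix of $K$ has largest eigenvalue above $\theta/\alpha$. By the Perron–Frobenius theorem, each submatrix has a corresponding nonnegative eigenvector with largest entry 1. Let $u$ be the sum of these vectors, each extended by zero. Then $0\le u_k\le1$, and $u_k=1$ infinitely often. Since $K$ has nonnegative entries, $\alpha Ku\ge\theta u$ entrywise. Put $U_B=\sum_{k\in B}u_k$.

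Regard $D_B$ as a function of $s$ through (13), and define

$$\Phi(s)_B=\max\{U_B,\ s_{B^+}-\kappa D_B\}.$$

This maps the product of the intervals $[0,\tau+1]$, one for each block, into itself. It is continuous in the product topology, because each coordinate depends continuously on finitely many coordinates. By the Schauder–Tychonoff theorem it has a fixed point $s$. Call $B$ active if $s_B=U_B$, and passive otherwise. Then (i) holds.

Since $s_B\ge U_B$ for all blocks, $d_k\ge\alpha(Ku)_k\ge\theta u_k$. Summing over an active block gives (ii).

If $u_k=1$, then $s_{B_i(k)}\ge1$. Across a passive block of $\mathcal B_i$ with $s_B\ge1$, the value of $s$ increases by $\kappa D_B\ge\kappa\alpha L_i$. As $s$ is bounded, there is a first active block from $B_i(k)$ onward, and it has $s_B\ge1$. This proves (iii). ∎

**Theorem 2.** *Fix a refresh order satisfying A3 and constants $L_i,l_i>0$. If*

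$$\alpha>\frac2\lambda\Big(1+\frac1\kappa\Big),$$

*then there is a problem on $\mathbb R$ with $h=0$, satisfying A0–A5, for which PIAG started at $x_0=0$ has $x_k\to+\infty$ and $F(x_k)\to+\infty$.*

*Proof.* Choose $\theta$ with $2+2/\kappa<\theta<\alpha\lambda$, so that

$$\rho:=\frac{\kappa(\theta-1)}{2+\kappa}>1.$$

Take $s$ and $d$ from Lemma 4 and put $x_k=\sum_{j<k}d_j$. This sequence is nondecreasing, and it tends to infinity by Lemma 4(ii) and (iii).

We first define the components. Set $f_i(0)=0$. For $B=[a,b)\in\mathcal B_i$ and $0\le y\le D_B=x_b-x_a$, set

$$f_i'(x_a+y)=L_i\min\{\,y-s_B,\ \ \kappa(D_B-y)-s_{B^+}\}.\tag{14}$$

At $y=0$ the minimum equals $-s_B$, by Lemma 4(i). At $y=D_B$ it equals $-s_{B^+}$, because $s_B\le D_B$ for an active block and $s_B\le s_{B^+}$ for a passive one. These statements remain valid when $D_B=0$. Hence the pieces join continuously. Extend $f_i'$ continuously to $x<0$ with slope $L_i$.

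The function $f_i'$ is piecewise affine, with finitely many pieces on bounded sets. Its slopes are $L_i$ and $-\kappa L_i\ge-l_i$, so A1 holds. Moreover,

$$\sum_if_i'(x_{k-\tau_k^i})=-\sum_iL_is_{B_i(k)}=-d_k/\alpha,$$

so $\{x_k\}$ is the PIAG sequence.

It remains to show that $f_i(x)\to+\infty$ as $x\to+\infty$. The two affine functions in (14) cross at a point of $[0,D_B]$, where their common value $t_B$ satisfies

$$(1+\kappa)t_B=\kappa(D_B-s_B)-s_{B^+}.\tag{15}$$

Integrating (14) gives

$$\frac{2\kappa}{L_i}\big(f_i(x_b)-f_i(x_a)\big)=(1+\kappa)(t_B^2-s_B^2)+s_B^2-s_{B^+}^2.\tag{16}$$

For a passive block, (15) gives $t_B=-s_B$, so only the telescoping part of (16) remains.

Enumerate the active blocks of $\mathcal B_i$ in order, and let $\sigma_j$ and $t_j$ be the values of $s_B$ and $t_B$ on the $j$th one. Since $s$ does not decrease across passive blocks, that block has $s_{B^+}\le\sigma_{j+1}$. By (15) and Lemma 4(ii),

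$$0\le\rho\sigma_j\le\frac{(1+\kappa)t_j+\sigma_{j+1}}{2+\kappa}.$$

By convexity of the square, $(2+\kappa)\rho^2\sigma_j^2\le(1+\kappa)t_j^2+\sigma_{j+1}^2$. Equivalently,

$$(1+\kappa)(t_j^2-\sigma_j^2)\ge(2+\kappa)(\rho^2-1)\sigma_j^2+\sigma_j^2-\sigma_{j+1}^2.$$

Let $b$ be the right end of a block of $\mathcal B_i$, and let $J$ be the number of active blocks of $\mathcal B_i$ in $[0,b)$. Summing (16), we obtain

$$\frac{2\kappa}{L_i}f_i(x_b)\ge(2+\kappa)(\rho^2-1)\sum_{j=1}^J\sigma_j^2-2(\tau+1)^2.$$

By Lemma 4(iii), the right side tends to infinity with $b$. The numbers $s_B$ and $D_B$ are bounded, so the variation of $f_i$ over one block is uniformly bounded. Thus $f_i(x)\to+\infty$ as $x\to+\infty$. The same holds as $x\to-\infty$ by construction. Therefore $F(x_k)\to+\infty$, and Lemma 3 gives A0, A4 and A5. ∎

Theorems 1 and 2 prove (5). To apply it, we evaluate $\lambda$.

**Lemma 5.** *Assume A3.*

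*(i) If $\tau_k^i\le\tau_i$ for all $k$, then $\lambda\le\sum_iL_i(\tau_i+1)$. Equality holds if each component $i$ is eventually refreshed exactly every $\tau_i+1$ iterations, with arbitrary phases.*

*(ii) Suppose the order is eventually periodic with period $P$. For residues $\mu,\nu$ modulo $P$, let $\hat K_{\mu\nu}=\sum_{k\equiv\nu}K_{jk}$, where $j\equiv\mu$ is any large index. Then $\lambda$ is the largest eigenvalue of the symmetric $P\times P$ matrix $\hat K$.*

*(iii) If at most one component is refreshed at each $k\ge1$, then $\lambda\ge(\sum_i\sqrt{L_i})^2$. Some order of this kind, with a suitable $\tau$, has $\lambda\le2(\sum_i\sqrt{L_i})^2$.*

*Proof.* (i) For the inequality, apply Cauchy–Schwarz to each block in (8). For the equality, test (8) on the indicators of long intervals.

(ii) Far from the origin, $K$ is invariant under shifting both indices by $P$. Hence $\hat K$ is well defined and symmetric. Let $u$ be supported on large indices, and let $u^\mu$ be its restriction to the residue class $\mu$. Cauchy–Schwarz gives

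$$\langle u,Ku\rangle\le\sum_{\mu,\nu}\hat K_{\mu\nu}\|u^\mu\|\|u^\nu\|,$$

which proves the upper bound. For the lower bound, repeat a leading eigenvector of $\hat K$ periodically over a long interval. The boundary terms are bounded because $K$ is banded.

(iii) Let $u$ be the indicator of an interval of length $n$, cut by $\mathcal B_i$ into $n_i$ pieces. Then $\sum n_i\le n+N$, and two applications of Cauchy–Schwarz give

$$\langle u,Ku\rangle\ge\sum_i\frac{L_in^2}{n_i}\ge\frac{n^2}{n+N}\Big(\sum_i\sqrt{L_i}\Big)^2.$$

Divide by $n$ and let $n\to\infty$.

For the last claim, let $m_i$ be the least power of two with $m_i\ge\sum_j\sqrt{L_j}/\sqrt{L_i}$. Then $\sum1/m_i\le1$, so pairwise disjoint residue classes modulo the $m_i$ can be chosen greedily, in increasing order of $m_i$. Refresh component $i$ on its class and apply (i). ∎

**Corollary 1.**

*(i) For every refresh order, the infimum of $\alpha^*$ over all values of the $l_i$ equals $2/\lambda$.*

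*(ii) For any fixed $l_i\ge0$, the smallest threshold among refresh orders with delays at most $\tau$ equals $2/((\tau+1)L)$.*

*(iii) Let $l_i=L_i$. The supremum of $\alpha^*$ over orders with at most one refresh per iteration lies between $(\sum_i\sqrt{L_i})^{-2}$ and $4(\sum_i\sqrt{L_i})^{-2}$.*

*Proof.* Parts (i) and (iii), and the lower bound in (ii), follow from (5) and Lemma 5. For the upper bound in (ii), refresh all components together every $\tau+1$ iterations, as in [19, Example 1]. Take $f_i=L_ix^2/2$, $h=0$ and $x_0=1$. Each period multiplies $x$ by $1-\alpha(\tau+1)L$, so no $\alpha\ge2/((\tau+1)L)$ is safe. ∎

The frequencies proportional to $\sqrt{L_i}$ in Lemma 5(iii) follow the square-root rule of broadcast scheduling [1]. In general $\lambda$ is neither the largest nor the mean row sum of $K$. For example, with $L_1=L_2=1$ and the repeated order $1,2,2,1$, the row sums alternate between 6 and 4, and Lemma 5(ii) gives $\lambda=3+\sqrt5$.

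We now consider the *cyclic order*, in which component $i$ is refreshed at the times $k\ge1$ with $k\equiv i\pmod N$. Here $\tau=N-1$ and $\lambda=NL$. To go beyond $2/\lambda$, we combine a sharper form of (6) with a frequency-domain estimate, in the spirit of [8].

**Lemma 6.** *Let $N\ge3$ and $0\le q\le(N-2)/(4N)$. For a finitely supported sequence $(u_k)_{k\in\mathbb Z}$ in $\mathbb R^p$, put $\bar u_k=\frac1N\sum_{j=1}^Nu_{k-j}$. Then*

$$\sum_k\|\bar u_k-qu_k\|^2\le(1-q)^2\sum_k\|u_k\|^2.$$

*Proof.* Let $A(\omega)=\frac1N\sum_{j=1}^Ne^{-\mathrm ij\omega}$ and $\gamma_j=1-\cos j\omega\ge0$. By Parseval's identity, it suffices to show that

$$(1-q)^2-|A-q|^2=\frac2{N^2}\sum_{j=1}^N(N-j)\gamma_j-\frac{2q}N\sum_{j=1}^N\gamma_j\tag{17}$$

is nonnegative. Sum the identity

$$2\gamma_a+2\gamma_b-\gamma_{a+b}-\gamma_{|a-b|}=2\gamma_a\gamma_b\ge0$$

over $a,b\ge1$ with $a+b\le N$. For $1\le j\le N$, the coefficient of $\gamma_j$ on the left is

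$$4(N-j)-(j-1)-2\lfloor(N-j)/2\rfloor\le4(N-j)-(N-2).$$

Hence $4\sum(N-j)\gamma_j\ge(N-2)\sum\gamma_j$, and (17) is nonnegative. ∎

For the upper bound at $l=L$ we use a cycle on roots of unity, a device of Goujaud, Taylor and Dieuleveut [4] for the heavy-ball method. It relies on the interpolation theorem of Taylor, Hendrickx and Glineur. We recall the construction because we need a piecewise affine gradient.

**Lemma 7** ([15]). *Let $M>0$. Suppose finitely many triples $(a_j,y_j,\varphi_j)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$ satisfy*

$$\Big|\varphi_j-\varphi_m-\tfrac12\langle y_j+y_m,a_j-a_m\rangle\Big|\le\frac M4\|a_j-a_m\|^2-\frac1{4M}\|y_j-y_m\|^2\tag{18}$$

*for all $j,m$. Then there is an $M$-smooth function $\varphi$ with piecewise affine gradient such that $\nabla\varphi(a_j)=y_j$ for all $j$.*

*Proof.* Put $\tilde y_j=y_j+Ma_j$ and

$$\psi(y)=\max_j\Big\{\langle y,a_j\rangle-\varphi_j-\frac M2\|a_j\|^2+\frac1{4M}\|y-\tilde y_j\|^2\Big\}.$$

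By (18), the maximum at $y=\tilde y_j$ is attained by the index $j$, so $a_j\in\partial\psi(\tilde y_j)$. The function $\psi$ is $\frac1{4M}\|y\|^2$ plus a convex polyhedral function. Its conjugate $\psi^*$ is therefore convex, $2M$-smooth and piecewise linear-quadratic [13, Theorem 11.14]. Take $\varphi=\psi^*-\frac M2\|\cdot\|^2$. ∎

**Theorem 3.** *Consider the cyclic order with $N\ge3$, $L_i=L/N$ and $l_i=l/N$, so that $\kappa=l/L$.*

*(i) Let $q=\min\{\frac1{1+\kappa},\frac{N-2}{4N}\}$. Under A0–A5, the conclusions of Theorem 1 hold whenever*

$$\alpha NL\big((1-q)^2+\kappa q^2\big)<2.$$

*(ii) If $l\ge\frac{3N+2}{N-2}L$, then*

$$\alpha^*=\frac2N\Big(\frac1L+\frac1l\Big),$$

*and no order with at most one refresh per iteration has a larger threshold.*

*(iii) If $l=L$, then*

$$\frac{16N^2}{5N^2+4N+4}\le NL\alpha^*\le\frac{2\pi^2(1+\sqrt{13})}{27}<3.37.$$

*Proof.* (i) Let $N\le m<n$. Put $u_k=d_k$ for $m-N<k<n$, and $u_k=0$ otherwise. The blocks meeting $[m,n)$ are $[k-N,k)$ for $m<k<n+N$, one for each $k$. Denote the corresponding term of $S_{m,n}$ by $R^k$.

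For $k\ge n$ we have $u_k=0$, and (6) gives $R^k\le\frac{NL}2\|\bar u_k-qu_k\|^2$.

For $m<k<n$, let $i$ be the component refreshed at time $k$. Then $x_k-x_{k-N}=N\bar u_k$ and

$$w_k:=g_k-g_{k-1}=\nabla f_i(x_k)-\nabla f_i(x_{k-N}).$$

A convex $M$-smooth function $\phi$ satisfies [11, Theorem 2.1.5]

$$\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge\frac1{2M}\|\nabla\phi(y)-\nabla\phi(x)\|^2.$$

Apply this to $\phi=\frac L{2N}\|\cdot\|^2-f_i$ with $M=(L+l)/N$, and then use Young's inequality:

$$\begin{aligned}R^k&\le\frac{NL}2\|\bar u_k\|^2-\frac N{2(L+l)}\|L\bar u_k-w_k\|^2\\&\le\frac{NL}2\|\bar u_k\|^2-Nq\langle L\bar u_k-w_k,u_k\rangle+\frac{N(L+l)q^2}2\|u_k\|^2\\&=\frac{NL}2\big(\|\bar u_k-qu_k\|^2+\kappa q^2\|u_k\|^2\big)+Nq\langle w_k,d_k\rangle.\end{aligned}$$

Monotonicity of $\partial h$ gives $\langle\xi_{k+1}-\xi_k,d_k\rangle\ge0$. By (9), this means

$$\alpha\langle w_k,d_k\rangle\le\langle d_{k-1}-d_k,d_k\rangle\le\tfrac12\big(\|d_{k-1}\|^2-\|d_k\|^2\big).$$

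Summing over $k$ and using Lemma 6, we obtain

$$S_{m,n}\le\frac{NL}2\big((1-q)^2+\kappa q^2\big)\Big(\Delta_m+\sum_{k=m}^{n-1}\|d_k\|^2\Big)+\frac{Nq}{2\alpha}\|d_m\|^2.$$

Nonexpansiveness of the proximal operator gives $\|d_m\|\le\|d_{m-1}\|+\alpha\|g_m-g_{m-1}\|$, so $\|d_m\|^2=O(\Delta_m)$. Thus Lemma 1(i) yields (11), and Lemma 2 applies.

(ii) Here $q=1/(1+\kappa)$, so $(1-q)^2+\kappa q^2=\kappa/(1+\kappa)$. By (i), $\alpha^*\ge\frac2{NL}(1+\frac1\kappa)$. By Lemma 5(iii), every order with at most one refresh per iteration has $\lambda\ge NL$. Theorem 2 gives the reverse inequality for all these orders, including the cyclic one.

(iii) The lower bound is (i) with $\kappa=1$ and $q=(N-2)/(4N)$.

For the upper bound, let $NL\alpha\ge2\pi^2(1+\sqrt{13})/27$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put

$$M=\frac LN,\qquad z=e^{2\pi\mathrm i/(3N)},\qquad\beta=\frac4\alpha\sin^2\frac\pi{3N},\qquad\eta=\frac\beta{1-z^{-N}}=\frac\beta{\sqrt3}e^{-\pi\mathrm i/6}.$$

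For a large $V>0$, let $h$ be the indicator function of $[-1,1]^2\times[0,V]$, and let $c=V/(N\alpha)$. Set $x_0=(1,V)$ and $x_k=(z^k,0)$ for $k\ge1$. To component $i$ assign the triples

$$\big(x_0,\ (\eta z^{i-N},c),\ cV\big)\qquad\text{and}\qquad\big(x_k,\ (\eta z^k,c),\ 0\big)\quad(k\ge1,\ k\equiv i\bmod N).$$

Since $z^{3N}=1$, there are four distinct triples.

We check (18). For a pair of distinct triples involving $x_0$, the left side does not depend on $V$, while the right side tends to infinity with $V$. For the other pairs, the points differ by a rotation through $2\pi/3$. The left side is then $|\operatorname{Im}\eta|\sin(2\pi/3)=\beta/4$, and the right side is $3M/4-\beta^2/(4M)$. So (18) reduces to $\beta/M\le(\sqrt{13}-1)/2$, which holds because $\beta/M\le4\pi^2/(9NL\alpha)$.

Lemma 7 now provides $M$-smooth components with these gradients, and Lemma 3 gives A0, A4 and A5. Along the prescribed sequence,

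$$g_k=\Big(\eta\sum_{j=0}^{N-1}z^{k-j},\ Nc\Big)=\frac1\alpha\big(z^k-z^{k+1},\ V\big)\qquad(k\ge0).$$

The projection of $x_k-\alpha g_k$ onto the box is $x_{k+1}$. Hence this nonconvergent sequence is the PIAG sequence. ∎

Part (iii) shows that the formula in (ii) needs a restriction on $l/L$, since at $l=L$ it would give $NL\alpha^*=4$.

We end by showing that Theorem 1 needs A3. In the following schedule a gradient is requested every $m$ iterations and arrives $m$ iterations later. For $m=1$ this is the constant delay one.

**Proposition 1.** *Let $N=1$, $m\ge1$, $l>0$ and $k-\tau_k^1=\max\{0,m(\lfloor k/m\rfloor-1)\}$, so that $\tau=2m-1$. No stepsize $\alpha\ge10/((\tau+1)l)$ is safe, however small $L$ is.*

*Proof.* Let $h$ be the indicator function of the triangle with vertices $x_0=(0,0)$, $v_1=(7,1)$ and $v_2=(8,-1)$, and let

$$f(s,t)=-\frac1{m\alpha}\Big(7s+t+\frac52t^2\Big).$$

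This function is concave, and it is $l$-smooth because $5/(m\alpha)\le l$. Lemma 3 applies.

Put $e=v_2-v_1=(1,-2)$, and let $\nu=(2,1)$, an outer normal of the edge $v_1v_2$. For $t,c\ge0$, the projection of $v_1+te+c\nu$ onto the triangle is $v_1+\min(t,1)e$. The values of $-m\alpha\nabla f$ at $x_0$, $v_1$ and $v_2$ are, respectively,

$$v_1=e+3\nu,\qquad-e+4\nu,\qquad3e+2\nu.$$

The first $2m$ iterations use the gradient at $x_0$, so $x_m=v_1$ and $x_{2m}=v_2$. The next $m$ use the gradient at $v_1$, so $x_{3m}=v_1$. The following $m$ use the gradient at $v_2$, so $x_{4m}=v_2$. The last two phases then repeat forever. ∎

## 4 Conclusion

When stored gradients are refreshed at the current point, nonconvex PIAG converges R-linearly under A0–A5 for all $\alpha<2/\lambda$. For every refresh order, this is the exact bound that is independent of the concave parts. A bound on the concave parts can raise the threshold by a factor of at most $1+1/\kappa$, and the cyclic order attains this factor when $\kappa\ge(3N+2)/(N-2)$. When gradients arrive late, the concave parts alone can force a stepsize of order $1/(\tau l)$.

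For a general order and fixed finite $l_i$, we have not located the threshold inside the interval (5). For the cyclic order with $l=L$, the gap between the asymptotic constants $3.2$ and $3.37$ remains open. We also have not determined the linear rate as the stepsize approaches the threshold.
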